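\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf An unbiased improvement of the intersection-union test for the $L^2$-equivalence of regression curves\\[2mm]
\large Normal linear models with known variances, at levels up to $10\%$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with tests of $H_0: d_2\ge\eps$ against $H_1: d_2<\eps$, where $d_2$ is the squared $L^2$-distance between two regression curves. For models that are linear in their parameters, with normal errors and known variances, a $p$-value is defined through an optimal stopping problem for Brownian motion. For every non-singular design and every threshold it is exactly uniform on the whole boundary $d_2=\eps$, and the resulting non-randomized test is strictly unbiased. The main result is that at every level $\alpha\le0.1$ this test rejects whenever the intersection-union test does, and is therefore uniformly more powerful. The $p$-value is monotone in $\eps$ and gives confidence bounds with exact coverage for every $d_2>0$. If the number of parameters grows, the power can tend to one while that of the intersection-union test tends to zero. With estimated variances, level and unbiasedness hold up to an explicit error that depends only on the sample sizes and the numbers of parameters.
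\end{abstract}

\section{Introduction}\label{sec1}

Equivalence tests are used when a study has to show that a difference is too small to matter, as in the approval of generic drugs. The standard way to construct them is the intersection-union principle [see Berger (1982) and Berger and Hsu (1996)]. It protects the Type I error rate, but the resulting tests are biased: for noisy data, identical treatments are declared equivalent with a probability below the nominal level. For one normal mean with unknown variance, Brown et al.\ (1997) showed that this loss can be avoided. They enlarged the rejection region of the two one-sided tests procedure to that of an unbiased test.

In this paper we consider the corresponding question for two regression curves, such as the dose response curves of two patient populations. Liu et al.\ (2009) and Gsteiger et al.\ (2011) compared curves by intersection-union tests. Dette et al.\ (2018) demonstrated how conservative this approach can be, and proposed asymptotic and bootstrap tests based on an estimated $L^2$-distance or maximal deviation. The level of these tests is justified asymptotically, for fixed curves and a fixed threshold. This leaves open whether the conservatism can be removed completely at a given sample size, while keeping the level and every rejection of the intersection-union test.

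For the $L^2$-distance in a normal linear model, the problem is to show that a multivariate normal mean lies in an ellipsoid. Tests that keep their level are obtained from the confidence sets of Brown et al.\ (1995) and Munk and Pfl\"uger (1999), but they are conservative. Romano (2005) developed an optimality theory for smooth real-valued functionals, which is exact for linear functionals of a normal mean. Liu and Gandy (2026) recently noted, for kernel distances, that tests based on a normal approximation can miss the level if the threshold is small. If the covariance matrix is known and has the shape of the ellipsoid, the non-central $\chi^2$-test solves the problem. For regression curves this happens only for special designs. To our knowledge, no unbiased improvement of the intersection-union test has been found for any other ellipsoid in two or more dimensions.

We construct such an improvement for normal linear models with known variances. It applies to any number of parameters, all non-singular designs, all thresholds and all levels $\alpha\le0.1$. The tests for the different levels come from one $p$-value, which is exactly uniform on the boundary of the hypotheses and monotone in the threshold. Our result does not contain that of Brown et al.\ (1997), because for estimated variances we obtain level and unbiasedness only up to a uniform error bound.

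The construction combines ideas from three areas. The use of differential operators to produce similar tests in exponential families is due to Wijsman (1958) [see also Linnik (1968)]. Our rejection region arises from an obstacle problem of the type known in potential theory as partial balayage [see Gustafsson and Sakai (1994)]. The $p$-value has the form of a reciprocal Gittins index [see Gittins (1979)], and we borrow from that theory the comparison of discount rates by random killing [see Kelly (1981)].

In Section \ref{sec2} we introduce the model and the intersection-union test. Section \ref{sec3} defines the $p$-value and establishes its exactness. Section \ref{sec4} contains the main result, the comparison of the two rejection regions, and a conservative version of the test that needs only one-dimensional integrals. The size of the gain and the effect of estimating the variances are studied in Section \ref{sec5}. The proofs are given in an appendix in Section \ref{sec6}.

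\section{Equivalence of curves in normal linear models}\label{sec2}

For the two groups $\ell=1,2$ we observe
\begin{equation}\label{model}
Y_{\ell,j}=m_\ell(x_{\ell,j},\beta_\ell)+\eta_{\ell,j},\quad j=1,\dots,n_\ell,\qquad m_\ell(x,\beta_\ell)=f_\ell(x)^T\beta_\ell ,
\end{equation}
where $\beta_\ell\in\R^{r_\ell}$ and the errors $\eta_{\ell,j}\sim\mathcal N(0,\sigma_\ell^2)$ are independent. The models and the designs may differ between the groups. We assume that both design matrices have full column rank and, except in Theorem \ref{thm5}, that the variances $\sigma_1^2,\sigma_2^2>0$ are known. Let $\lambda$ be a measure on the covariate region $\mathcal X$ for which $f_1,f_2$ are square integrable, and put
\[
d_2=\int_{\mathcal X}\big(m_1(x,\beta_1)-m_2(x,\beta_2)\big)^2\lambda(dx).
\]
For a threshold $\eps>0$ we consider the hypotheses
\begin{equation}\label{hyp}
H_0:d_2\ge\eps\quad\text{versus}\quad H_1:d_2<\eps .
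\end{equation}
Dette et al.\ (2018) take Lebesgue measure for $\lambda$. If $\lambda$ is concentrated on dose levels used in both groups, then \eqref{model} covers curves of arbitrary shape, with the means at the dose levels as parameters.

Choose an orthonormal basis of the space spanned by the components of $f_1$ and $f_2$ in $L^2(\lambda)$, and let $k\ge1$ be its dimension. Denote by $\theta\in\R^k$ the coefficient vector of $m_1-m_2$ and by $\hat\theta$ its least squares estimator. Then
\begin{equation}\label{canon}
\hat\theta\sim\mathcal N(\theta,\Sigma),\qquad d_2=|\theta|^2,
\end{equation}
where $\Sigma$ is a known positive definite matrix and $|\cdot|$ is the Euclidean norm. Our results hold for every such matrix. We write $\Gamma=\Sigma^{-1}$ and $\|y\|_A^2=y^TAy$. The density, distribution function and $\alpha$-quantile of the standard normal distribution are denoted by $\varphi$, $\Phi$ and $u_\alpha$.

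The null hypothesis is the union of the half-spaces $\{a^T\theta\ge\sqrt\eps\}$ with $|a|=1$. The intersection-union test rejects if $a^T\hat\theta+u_{1-\alpha}\|a\|_\Sigma<\sqrt\eps$ for all these $a$. For $\alpha<1/2$ this means that
\begin{equation}\label{iut}
D_\eps(\hat\theta)>u_{1-\alpha},\qquad\text{where}\quad D_\eps(y)=\min\{\|\vartheta-y\|_\Gamma:|\vartheta|^2\ge\eps\}.
\end{equation}
This test is the $L^2$-analogue of the confidence band test, and it is also a likelihood ratio test. Its rejection region is a bounded subset of each of the one-sided rejection regions. Its rejection probability is therefore strictly smaller than $\alpha$ throughout $H_0$. For small $\eps$ it never rejects.

An unbiased test as such is easy to obtain. One can add independent noise to $\hat\theta$ until the covariance matrix is a multiple of the identity, and apply the $\chi^2$-test. But this discards information, and the added noise can prevent a rejection where \eqref{iut} rejects. We look for an unbiased test whose rejection region contains \eqref{iut}.

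\section{Comparing curves by an exact $p$-value}\label{sec3}

Let $\gamma$ be the smallest eigenvalue of $\Gamma$, and let $\varphi_A$ be the density of $\mathcal N(0,A)$. For $\xi\in\R^k$ and $t>-\gamma$ define
\begin{equation}\label{WF}
q_t(\xi)=e^{-\eps t/2}\varphi_{\Gamma+tI}(\xi),\qquad W(\xi)=\int_0^\infty q_t(\xi)\,dt,\qquad F(\xi)=\int_{-\gamma}^\infty q_t(\xi)\,dt .
\end{equation}
Given an observed value $y$ of $\hat\theta$, let $(B_u)_{u\ge0}$ be a standard Brownian motion in $\R^k$ started at $\xi=\Gamma y$, with expectation $\E_\xi$. Our $p$-value is
\begin{equation}\label{pval}
p_\eps(y)=\inf_\tau\ \frac{W(\xi)-\E_\xi[e^{-\eps\tau/2}W(B_\tau)]}{F(\xi)-\E_\xi[e^{-\eps\tau/2}F(B_\tau)]}.
\end{equation}
The infimum is taken over all stopping times $\tau\le\infty$ for which the denominator is positive. Discounted terms are zero on $\{\tau=\infty\}$, and we put $p_\eps(y)=0$ if $F(\xi)=\infty$. The Brownian motion enters only through expectations, so $p_\eps$ is a deterministic function of the data. We reject the null hypothesis in \eqref{hyp} if
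\begin{equation}\label{test}
p_\eps(\hat\theta)<\alpha .
\end{equation}

\begin{theorem}\label{thm1}
In model \eqref{model} with known variances we have, for all $\eps>0$ and $\alpha\in(0,1)$,
\[
\Pb_\theta\big(p_\eps(\hat\theta)<\alpha\big)\ \begin{cases}<\alpha&\text{if }d_2>\eps,\\ =\alpha&\text{if }d_2=\eps,\\ >\alpha&\text{if }d_2<\eps.\end{cases}
\]
In particular, $p_\eps(\hat\theta)$ is uniformly distributed on $(0,1)$ whenever $d_2=\eps$.
\end{theorem}

The reason is that, on the boundary $|\theta|^2=\eps$, all likelihood ratios are multiples of functions $e^{\theta^T\xi}$ that solve the same equation $\Delta f=\eps f$, where $\Delta$ is the Laplacian. Moving mass along a Brownian motion killed at rate $\eps/2$ therefore changes no rejection probability on the boundary. The proof uses this to transform the constant test $\alpha$ into the indicator of a set.

In applications one often reports the smallest threshold for which equivalence can be claimed. The next result shows that this is an exact confidence bound.

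\begin{theorem}\label{thm2}
In model \eqref{model} with known variances we have, for all $y\in\R^k$ and $0<\eps<\eps'$,
\begin{equation}\label{mono}
e^{-\gamma(\eps'-\eps)/2}\,p_\eps(y)\le p_{\eps'}(y)\le p_\eps(y).
\end{equation}
Consequently, $\hat\eps_\alpha=\inf\{\eps>0:p_\eps(\hat\theta)<\alpha\}$ satisfies $\Pb_\theta(d_2\le\hat\eps_\alpha)=1-\alpha$ for all $\alpha\in(0,1)$ and all $\theta\neq0$.
\end{theorem}

\begin{remark}\label{rem1}
The following three facts are proved at the end of the Appendix.

(a) If $\Sigma$ is a multiple of the identity, then \eqref{test} is the non-central $\chi^2$-test.

(b) Otherwise the rejection region is unbounded, so the test sometimes rejects although $|\hat\theta|^2\gg\eps$. Such behaviour of unbiased tests has been criticized by Perlman and Wu (1999). Here it cannot be avoided: no test based on $\hat\theta$ that vanishes outside a bounded set has rejection probability $\alpha$ on the whole boundary. One may intersect \eqref{test} with any bounded set containing $\{|y|^2<\eps\}$. This gives up unbiasedness, but it keeps the level and the inclusion in Theorem \ref{thm3} below.

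(c) Theorem \ref{thm1} has no general counterpart for the maximal deviation $d_\infty=\max_x|m_1-m_2|$. Suppose that $\mathcal X$ is compact, and that the possible differences $m_1-m_2$ are continuous and include the constants and a non-constant function. Then the argument of Lehmann (1952) shows that every unbiased test of $d_\infty\ge\eps$ against $d_\infty<\eps$ has constant power.
\end{remark}

\section{Comparison with the intersection-union test}\label{sec4}

Theorem \ref{thm1} concerns probabilities and does not tell us where the rejection region lies. Our main result compares \eqref{pval}, for each data set, with the $p$-value $\Phi(-D_\eps)$ of the intersection-union test.

\begin{theorem}\label{thm3}
Consider model \eqref{model} with known variances, and let $\eps>0$. For every $y\in\R^k$,
\begin{equation}\label{dom}
\Phi(-D_\eps(y))\le0.1\quad\text{implies}\quad p_\eps(y)\le\Phi(-D_\eps(y)).
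\end{equation}
For every $\alpha\in(0,0.1]$, the rejection region of the unbiased test \eqref{test} therefore contains that of the test \eqref{iut}, and its power is strictly larger at every alternative. Moreover, for these levels,
\[
\hat\eps_\alpha\le\max\{|\vartheta|^2:\|\vartheta-\hat\theta\|_\Gamma\le u_{1-\alpha}\}.
\]
\end{theorem}

\begin{remark}\label{rem2}
(a) The test \eqref{iut} rejects exactly if the ellipsoid $\{\vartheta:\|\vartheta-\hat\theta\|_\Gamma\le u_{1-\alpha}\}$ lies in the alternative. This set is contained in the usual confidence ellipsoid of level $1-2\alpha$, and in the lima\c{c}on $\{\vartheta:\vartheta^T\Gamma(\vartheta-\hat\theta)\le u_{1-\alpha}\|\vartheta\|_\Gamma\}$. For $\alpha\le0.1$, the new test thus also dominates the known-covariance versions of the confidence set rules of Munk and Pfl\"uger (1999) and Brown et al.\ (1995).

(b) Let $\eps$ be fixed, $n=n_1+n_2\to\infty$, $n\Sigma\to\Sigma_0>0$, $\theta\to\theta_0$ and $\sqrt n(\eps-d_2)\to\delta>0$. By the Delta method, the test \eqref{iut} and the asymptotic $L^2$-test of Dette et al.\ (2018) both have limiting power $\Phi(u_\alpha+\delta/(2\|\theta_0\|_{\Sigma_0}))$. For $\alpha\le0.1$, exactness therefore costs no local asymptotic power in comparison with that test.

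(c) The restriction $\alpha\le0.1$ comes from the proof. We do not know whether it can be replaced by $\alpha\le1/2$.
\end{remark}

The exact evaluation of \eqref{pval} is a $k$-dimensional optimal stopping problem, whose numerical solution we do not study here. However, every stopping time gives an upper bound for $p_\eps$, and the minimum of any number of such bounds is a valid $p$-value without adjustment for multiplicity. Combining the choice $\tau=\infty$ with \eqref{dom} gives the following explicit test.

\begin{algorithm}\label{alg} (explicit test for known variances and $\alpha\le0.1$)
\begin{itemize}
\item[(1)] Calculate $\hat\theta$, $\Sigma$ and $D_\eps(\hat\theta)$.
\item[(2)] For $t>-\gamma$ put
\[
E_t=\frac{q_t(\Gamma\hat\theta)}{q_0(\Gamma\hat\theta)}=\det(I+t\Sigma)^{-1/2}\exp\Big\{\frac t2\big(\hat\theta^T(I+t\Sigma)^{-1}\hat\theta-\eps\big)\Big\},
\]
and calculate $\bar p_\eps=\int_0^\infty E_t\,dt\big/\int_{-\gamma}^\infty E_t\,dt$.
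\item[(3)] Reject the null hypothesis if $\min\{\bar p_\eps,\Phi(-D_\eps(\hat\theta))\}<\alpha$.
\end{itemize}
\end{algorithm}

The rejection region of Algorithm \ref{alg} lies between those of \eqref{iut} and \eqref{test}. It has level $\alpha$ for every sample size, but it need not be unbiased.

\section{Finite sample properties}\label{sec5}

We first show that the gain in power can be large.

\begin{theorem}\label{thm4}
Consider model \eqref{model} with known variances. Let $\delta=\eps-d_2>0$ and $\omega^2=\operatorname{Var}(|\hat\theta|^2)=4\theta^T\Sigma\theta+2\tr\Sigma^2$. Then, for all $\alpha\in(0,1)$,
\[
\Pb_\theta\big(p_\eps(\hat\theta)<\alpha\big)\ge\Pb_\theta(\bar p_\eps<\alpha)\ge1-\frac{7\omega}{\delta\sqrt\alpha}.
\]
\end{theorem}

By contrast, the test \eqref{iut} rejects only if $|\hat\theta|^2<\eps$, and so does the asymptotic $L^2$-test of Dette et al.\ (2018) for $\alpha<1/2$. By Chebyshev's inequality their power is at most $\omega^2/(\tr\Sigma-\delta)^2$ if $\delta<\tr\Sigma$. Suppose, for example, that the curves coincide, that $k\to\infty$, and that the eigenvalues of $n\Sigma$ stay bounded away from $0$ and $\infty$. If $n\eps/\sqrt k\to\infty$ and $n\eps/k\to0$, then the power of \eqref{test} and of Algorithm \ref{alg} tends to one, while the power of those two tests tends to zero.

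If the variances are unknown, let $\hat\sigma_\ell^2$ be the residual sum of squares in group $\ell$ divided by $n_\ell-r_\ell\ge1$. Let $\hat p_\eps$ be the $p$-value \eqref{pval} calculated with these estimates.

\begin{theorem}\label{thm5}
In model \eqref{model} put $c_n=\big(\sum_{\ell=1}^2\frac{r_\ell}{2(n_\ell-r_\ell)}\big)^{1/2}$. For all parameters, variances, thresholds and $\alpha\in(0,1)$,
\[
\Pb(\hat p_\eps<\alpha)\le\alpha+c_n\quad\text{if }d_2\ge\eps,\qquad\quad\Pb(\hat p_\eps<\alpha)\ge\alpha-c_n\quad\text{if }d_2\le\eps .
\]
For $\alpha\le0.1$ this test rejects whenever the test \eqref{iut} with estimated variances does.
\end{theorem}

The bound is crude for small samples. It shows that, for fixed models and $n_1,n_2\to\infty$, the rejection probability on the boundary converges to $\alpha$ uniformly, even if the threshold shrinks with the sample size.

\section*{References}
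{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Berger, R.~L. (1982). Multiparameter hypothesis testing and acceptance sampling. \emph{Technometrics} 24, 295--300.

Berger, R.~L. and Hsu, J.~C. (1996). Bioequivalence trials, intersection-union tests and equivalence confidence sets. \emph{Statist. Sci.} 11, 283--319.

Brown, L.~D., Casella, G. and Hwang, J.~T.~G. (1995). Optimal confidence sets, bioequivalence, and the lima\c{c}on of Pascal. \emph{J. Amer. Statist. Assoc.} 90, 880--889.

Brown, L.~D., Hwang, J.~T.~G. and Munk, A. (1997). An unbiased test for the bioequivalence problem. \emph{Ann. Statist.} 25, 2345--2367.

Chhikara, R.~S. and Folks, J.~L. (1989). \emph{The Inverse Gaussian Distribution}. Dekker.

Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{J. Amer. Statist. Assoc.} 113, 711--729. arXiv:1505.05266.

Gilbarg, D. and Trudinger, N.~S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.

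Gittins, J.~C. (1979). Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B} 41, 148--177.

Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. \emph{J. Biopharm. Statist.} 21, 708--725.

Gustafsson, B. and Sakai, M. (1994). Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. \emph{Nonlinear Anal.} 22, 1221--1245.

Kelly, F.~P. (1981). Multi-armed bandits with discount factor near one: the Bernoulli case. \emph{Ann. Statist.} 9, 987--1001.

Lehmann, E.~L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23, 541--552.

Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Liu, W., Bretz, F., Hayter, A.~J. and Wynn, H.~P. (2009). Assessing nonsuperiority, noninferiority, or equivalence when comparing two regression models over a restricted covariate region. \emph{Biometrics} 65, 1279--1287.

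Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.

Munk, A. and Pfl\"uger, R. (1999). $1-\alpha$ equivariant confidence rules for convex alternatives are $\alpha/2$-level tests, with applications to the multivariate assessment of bioequivalence. \emph{J. Amer. Statist. Assoc.} 94, 1311--1319.

Perlman, M.~D. and Wu, L. (1999). The emperor's new tests. \emph{Statist. Sci.} 14, 355--381.

Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Romano, J.~P. (2005). Optimal testing of equivalence hypotheses. \emph{Ann. Statist.} 33, 1036--1047.

Wijsman, R.~A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.
\par}

\section{Appendix: Technical details}\label{sec6}

The quantities $p_\eps$ and $D_\eps$ do not depend on the orthonormal basis. We may therefore assume that $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ with $\gamma=\gamma_1\le\dots\le\gamma_k$. Put
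\[
g=q_0,\qquad L=\tfrac12(\eps-\Delta),\qquad T_uf(\xi)=e^{-\eps u/2}\,\E_\xi f(B_u).
\]
Under $\Pb_\theta$ the statistic $\Gamma\hat\theta$ has density $g(\xi)\exp(\theta^T\xi-\theta^T\Gamma\theta/2)$.

We denote the numerator and the denominator in \eqref{pval} by $C_\eps(\tau)$ and $R_\eps(\tau)$. Since $T_uq_t=q_{t+u}$, we have $T_uF\le F$ and $W=\int_0^\infty T_ug\,du$. The strong Markov property gives
\begin{equation}\label{cost}
C_\eps(\tau)=\E_\xi\int_0^\tau e^{-\eps u/2}g(B_u)\,du\ge0 .
\end{equation}
From $\partial_tq_t=-Lq_t$ we obtain $LW=g$. On $\{\xi_1\ne0\}$ the function $q_t$ and its derivatives tend to zero locally uniformly as $t\downarrow-\gamma$, so that $F$ is smooth and $LF=0$ there.

Let $\mathcal S=\{\xi:\xi_j=0\text{ whenever }\gamma_j=\gamma\}$. The function $F:\R^k\to(0,\infty]$ is continuous. This follows by dominated convergence outside $\mathcal S$, and everywhere if $\gamma$ is a simple eigenvalue. If $\gamma$ is multiple, then $F=\infty$ on $\mathcal S$, and Fatou's lemma gives continuity there. Moreover,
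\begin{equation}\label{zero}
p_\eps(y)=0\quad\text{if }\xi=\Gamma y\in\mathcal S .
\end{equation}
Indeed, if $F(\xi)<\infty$, a constant $\tau=h$ gives the ratio $\int_0^hq_t\,dt/\int_{-\gamma}^{h-\gamma}q_t\,dt$. This tends to zero with $h$, because $q_t(\xi)\to\infty$ as $t\downarrow-\gamma$.

We use two standard results.
\begin{itemize}
\item[(S1)] Let $\psi\ge0$ be continuous and vanish at infinity, and let $N(\xi)=\sup_\tau\E_\xi[e^{-\eps\tau/2}\psi(B_\tau)]$. Then $N$ is continuous, and $e^{-\eps u/2}N(B_u)$ is a supermartingale, and a martingale up to the first entry into $\{N=\psi\}$. In particular, $LN=0$ on $\{N>\psi\}$ [see Peskir and Shiryaev (2006), Sections 2.2 and 7].
\item[(S2)] If a function and its distributional Laplacian are locally bounded on an open set, then its weak derivatives up to order two are locally square integrable. They vanish almost everywhere on the zero set of the function [see Gilbarg and Trudinger (2001), Theorem 9.9 and Lemma 7.7].
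\end{itemize}

\paragraph{Proof of Theorem \ref{thm1}:}
Define
\[
\Psi=W-\alpha F,\qquad N(\xi)=\sup_\tau\E_\xi[e^{-\eps\tau/2}\Psi(B_\tau)],\qquad\Omega=\{N>\Psi\}.
\]
If $F(\xi)<\infty$, then $C_\eps(\tau)-\alpha R_\eps(\tau)=\Psi(\xi)-\E_\xi[e^{-\eps\tau/2}\Psi(B_\tau)]$, and by \eqref{cost} this can be negative only if $R_\eps(\tau)>0$. If $F(\xi)=\infty$, then $\Psi(\xi)=-\infty$ and $N(\xi)\ge0$. In both cases,
\begin{equation}\label{region}
p_\eps(y)<\alpha\quad\text{if and only if}\quad\Gamma y\in\Omega .
\end{equation}

We first show that, in the sense of distributions,
\begin{equation}\label{LN}
LN=g\,1_{\Omega^c}.
\end{equation}
The value $N$ is unchanged if $\Psi$ is replaced by its positive part $\Psi_+$, because one can decide never to stop when $\Psi(B_\tau)<0$. The function $\Psi_+\le W$ is continuous and vanishes at infinity, so (S1) applies, and $\Omega$ is open. Either $N\equiv0$, or $N>0$ everywhere and $\Omega=\{N>\Psi_+\}$. Hence $LN=0$ on $\Omega$.

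Next, compare a stopping time $\tau$ with $\tau\vee h$, where $h>0$. By \eqref{cost}, the delay decreases the expected discounted value of $W$ by at most $\int_0^hT_ug\,du$. Since $T_uF\le F$, it does not increase that of $F$. By (S1), the expected discounted value of $\Psi$ at $\tau\vee h$ is at most $T_hN$. Taking the supremum over $\tau$ yields
\[
0\le N-T_hN\le\int_0^hT_ug\,du .
\]
Dividing by $h$ and letting $h\downarrow0$ shows that $LN$ is a function with $0\le LN\le g$. We now apply (S2) to $N-\Psi$ on $\{\xi_1\ne0\}$. It gives $LN=L\Psi=g$ almost everywhere on $\Omega^c$, which proves \eqref{LN}.

Put $H=(1-\alpha)W-N$. By \eqref{LN},
\begin{equation}\label{LH}
LH=(1_\Omega-\alpha)g .
\end{equation}
Since $\Psi\le(1-\alpha)W$, it follows from \eqref{cost} that $N\le(1-\alpha)W$. Together with $N\ge\Psi$ this gives
\begin{equation}\label{Hbound}
0\le H\le\alpha\int_{-\gamma}^0q_t\,dt .
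\end{equation}
Thus $e^{\theta^T\xi}H(\xi)$ is integrable for every $\theta$. Integrate \eqref{LH} against $e^{\theta^T\xi}\chi(\xi/M)$, where $\chi$ is smooth, has compact support and equals one near the origin, and let $M\to\infty$. Using \eqref{region} we obtain
\[
\Pb_\theta\big(p_\eps(\hat\theta)<\alpha\big)-\alpha=\frac{\eps-|\theta|^2}{2}\,e^{-\theta^T\Gamma\theta/2}\int e^{\theta^T\xi}H(\xi)\,d\xi .
\]
The integral is positive, because $H\ge0$ and the right-hand side of \eqref{LH} vanishes nowhere. This proves the theorem. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm2}:}
Finiteness of $F(\xi)$ does not depend on $\eps$, and we may assume that $F(\xi)<\infty$. For $t>-\gamma$ the process $M_u^t=\varphi_{\Gamma+(t-u)I}(B_u)$, $0\le u<\gamma+t$, is a positive martingale. Define
\[
A_\tau(t,u)=M_0^t-\E_\xi[M_\tau^t\,1\{\tau<u\}],\qquad0\le u\le\gamma+t .
\]
This quantity does not depend on $\eps$ and is non-increasing in $u$. It is non-negative by optional stopping and monotone convergence. Substituting $t-\tau$ for $t$ in \eqref{WF} and using Tonelli's theorem, we get
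\begin{equation}\label{rep}
C_\eps(\tau)=\int_0^\infty e^{-\eps t/2}A_\tau(t,t)\,dt,\qquad R_\eps(\tau)=\int_{-\gamma}^\infty e^{-\eps t/2}A_\tau(t,\gamma+t)\,dt\ge0 .
\end{equation}

The choice $\tau=\infty$ shows that $p_\eps(y)<1$. Let $p_\eps(y)<\alpha<1$. Then, for some $\tau$,
\[
\int_{-\gamma}^\infty e^{-\eps t/2}\big[\alpha A_\tau(t,\gamma+t)-1\{t>0\}A_\tau(t,t)\big]dt>0 .
\]
The bracket is non-negative for $t<0$ and non-positive for $t>0$. Replacing $\eps$ by $\eps'$ increases the weight for $t<0$ and decreases it for $t>0$, so the integral stays positive. Hence $p_{\eps'}(y)<\alpha$, which proves the second inequality in \eqref{mono}.

For a constant $h>0$, optional stopping gives $A_{\tau\wedge h}(t,u)=1\{u\le h\}A_\tau(t,u)$. We integrate the inequality $p_\eps(y)R_\eps(\tau\wedge h)\le C_\eps(\tau\wedge h)$ over $h$ with respect to the exponential distribution with rate $(\eps'-\eps)/2$. By \eqref{rep} the result is
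\[
p_\eps(y)\,e^{-\gamma(\eps'-\eps)/2}R_{\eps'}(\tau)\le C_{\eps'}(\tau),
\]
and the first inequality in \eqref{mono} follows.

By \eqref{mono}, the map $\eps\mapsto p_\eps(y)$ is continuous and non-increasing. Therefore $\hat\eps_\alpha<\eps$ holds if and only if $p_\eps(\hat\theta)<\alpha$. The last assertion is now Theorem \ref{thm1} with $\eps=d_2$. \hfill$\Box$

\bigskip

The proof of Theorem \ref{thm3} has three parts. We first stop the Brownian motion at a hyperplane close to its starting point, which bounds $p_\eps$ in terms of the gradient of $F$. We then bound this gradient from below for all data satisfying an additional condition. Finally, \eqref{mono} is used to remove that condition.

\begin{lemma}\label{lem1}
Let $|y|^2<\eps$, $y_1\ne0$, $\xi=\Gamma y$ and $D=D_\eps(y)$. Then
\[
p_\eps(y)\le\frac{\Phi(-D)}{K},\qquad\text{where}\quad K=\frac{\varphi(D)\,\|\nabla F(\xi)\|_\Sigma}{g(\xi)} .
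\]
\end{lemma}

\begin{proof}
We have $\partial_1F(\xi)\ne0$. Put $a=-\Sigma\nabla F(\xi)/\|\nabla F(\xi)\|_\Sigma$, so that $\|a\|_\Gamma=1$. For $h>0$ let $\tau$ be the first time at which $Z_u=a^T(B_u-\xi)$ reaches $h$. The mirror image of $\xi$ in the corresponding hyperplane is $\xi'=\xi+2ha/|a|^2$. The time and place at which the hyperplane is hit have the same law for the starting points $\xi$ and $\xi'$. For small $h$, the inequality in \eqref{rep}, applied at $\xi'$, thus gives $\E_\xi[e^{-\eps\tau/2}F(B_\tau)]\le F(\xi')$. Hence
\begin{equation}\label{rew}
R_\eps(\tau)\ge F(\xi)-F(\xi')=\frac{2h}{|a|^2}\,\|\nabla F(\xi)\|_\Sigma+o(h).
\end{equation}

To bound the numerator, choose $l>0$ such that $\vartheta=y+la$ satisfies $|\vartheta|^2=\eps$. Then $l=\|\vartheta-y\|_\Gamma\ge D$ and $a^T\vartheta>0$. Let $\tilde\E$ refer to a Brownian motion with drift $-\vartheta$ started at $\xi$. By \eqref{cost} and Girsanov's theorem,
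\[
C_\eps(\tau)=\tilde\E\int_0^\tau e^{\vartheta^T(B_u-\xi)}g(B_u)\,du .
\]
The Cauchy--Schwarz inequality gives $\zeta^T\Sigma\zeta\ge(a^T\zeta)^2$ for all $\zeta\in\R^k$, so that
\[
e^{\vartheta^T\zeta}g(\xi+\zeta)=g(\xi)\,e^{l\,a^T\zeta-\zeta^T\Sigma\zeta/2}\le g(\xi)\,e^{l\,a^T\zeta-(a^T\zeta)^2/2}.
\]
Under $\tilde\E$ the process $Z$ is a Brownian motion with drift $-a^T\vartheta$ and variance $|a|^2$ per unit time. At every $z<h$, its expected occupation density before $\tau$ is at most $(1-e^{-2h\,a^T\vartheta/|a|^2})/a^T\vartheta\le2h/|a|^2$. Consequently,
\[
C_\eps(\tau)\le\frac{2h}{|a|^2}\,g(\xi)\int_{-\infty}^he^{lz-z^2/2}\,dz\le\frac{2h}{|a|^2}\,g(\xi)\,\frac{\Phi(-D)}{\varphi(D)}+o(h).
\]
The assertion follows from this bound and \eqref{rew} as $h\downarrow0$.
\end{proof}

\begin{lemma}\label{lem2}
Let $b>0$, $\rho_1=1$, $w_1>0$, and let $\rho_j\in(0,1]$, $w_j\ge0$ for $j=2,\dots,k$. Write $z_j=1+\rho_j(z-1)$ and
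\[
I_j=\frac1{\sqrt{2\pi}}\int_0^\infty\frac1{z_j}\prod_{i=1}^kz_i^{-1/2}\exp\Big\{-\frac{(z-1)^2}2\sum_{i=1}^k\frac{w_i}{z_i}\Big\}dz,\qquad P=\sum_{j=1}^k\frac{w_j}{b+\rho_j}.
\]
If $P\ge0.6$ and $b\le0.61P$, then
\begin{equation}\label{key}
\sum_{j=1}^kw_jI_j^2\prod_{i\ne j}\Big(1+\frac{\rho_i}b\Big)\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\sum_jw_j$, $c=\sum_j\rho_jw_j\le w$ and $Q=w/b$. Note that $z_1=z$ and that, by convexity,
\begin{equation}\label{conv}
1/z_i\le1-\rho_i+\rho_i/z .
\end{equation}
For $m,v>0$ we use the inverse Gaussian density
\[
f_{m,v}(z)=\frac m{\sqrt{2\pi vz^3}}\exp\Big\{-\frac{(z-m)^2}{2vz}\Big\},\qquad z>0 .
\]
Its moments of orders $-1,1,2,3$ are $1/m+v/m^2$, $m$, $m^2+mv$ and $m^3+3m^2v+3mv^2$ [see Chhikara and Folks (1989), Chapter 2]. We write each $I_j$ as an expectation with respect to a density with mean one and apply Jensen's inequality to the logarithm. For such a density $\E\log z_i\le\log\E z_i=0$, so negative powers of the $z_i$ can be dropped.

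For $j=1$ we take $f_{1,v}$, under which $\E(z-1)^2=\E[(z-1)^2/z]=v$. With \eqref{conv},
\[
\log I_1\ge\frac{\log v}2+\E\Big[\frac{(z-1)^2}{2vz}-\frac{(z-1)^2}2\sum_i\frac{w_i}{z_i}\Big]\ge\frac{\log v+1-wv}2 .
\]
The choice $v=1/w$ gives $I_1^2\ge1/w$.

For $j\ge2$ we take the density $zf_{m,v}(z)/m$ with $v\in(0,1)$ and $m=1-v$. It satisfies
\[
\E z=1,\qquad\E(z-1)^2=v+v^2,\qquad\E\frac{(z-1)^2}z=\frac v{1-v},\qquad\E\frac{(z-m)^2}{vz}=1 .
\]
The same argument now gives
\[
I_j^2\ge J(v):=v\exp\Big\{1-(w-c)(v+v^2)-\frac{cv}{1-v}\Big\}.
\]
The left-hand side of \eqref{key} is therefore at least $w_1/w+(w-w_1)(1+1/b)J(v)$. Since $w(1+1/b)=Q(1+b)$, it suffices to find $v$ with
\begin{equation}\label{goal}
Q(1+b)J(v)\ge1 .
\end{equation}

If $Q\ge1$, take $v=1/(1+w)$. As $v+v^2\le v/(1-v)=1/w$, we get $J(v)\ge1/(1+w)$, while $Q(1+b)=Q+w\ge1+w$. This proves \eqref{goal}.

If $Q<1$, take $v=2/3$. From
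\[
Q-P=\sum_j\frac{\rho_jw_j}{b(b+\rho_j)}\ge\frac c{b(1+b)}
\]
we see that $0.6\le P\le Q<1$, and that the logarithm of the left-hand side of \eqref{goal} is at least
\[
G=1+\log\frac{2Q}3+\log(1+b)-\frac{10}9\,bQ-\frac89\,b(1+b)(Q-P).
\]
For fixed $P\in[0.6,1]$, the function $G$ is concave in $Q\in[P,1]$ and concave in $b\in[0,0.61P]$. It is thus enough to check the corners of this rectangle.
\begin{itemize}
\item For $b=0$ we have $G\ge1+\log0.4>0$.
\item For $b=0.61P$ and $Q=P$, the function $G$ is concave in $P$. It exceeds $0.15$ at $P=0.6$ and $0.39$ at $P=1$.
\item For $b=0.61P$ and $Q=1$, the sum of the first four terms is decreasing in $b$ and exceeds $0.39$ at $b=0.61$. The last term is at most $\frac89\cdot1.61\cdot\frac{0.61}4<0.22$ in absolute value.
\end{itemize}
Hence $G>0$, which completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm3}:}
Let $D=D_\eps(y)\ge u_{0.9}$, so that $|y|^2<\eps$, and put $\xi=\Gamma y$. By \eqref{zero} we may assume that $\xi\notin\mathcal S$. After a rotation in the eigenspace of $\gamma$ we then have $\xi_1\ne0$.

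\emph{Step 1: the nearest point of the null hypothesis.}
For $s\in(0,\gamma)$ put $e_j=\gamma_j-s$ and $\vartheta_j=\xi_j/e_j$. As $s$ increases, $|\vartheta|^2$ increases strictly from $|y|^2$ to $\infty$. For fixed $y$ we can therefore parametrize the threshold by $\eps=|\vartheta|^2$. The point $\vartheta$ minimizes the convex function $\|\cdot-y\|_\Gamma^2-s|\cdot|^2$, so it attains the minimum in \eqref{iut}. Hence
\begin{equation}\label{dist}
D^2=s^2\sum_j\frac{\vartheta_j^2}{\gamma_j},\qquad\frac{\partial D^2}{\partial\eps}=s .
\end{equation}
The second formula holds because the derivatives of $\eps$ and $D^2$ with respect to $s$ are $2\sum_j\xi_j^2/e_j^3$ and $2s\sum_j\xi_j^2/e_j^3$. We use the notation of Lemma \ref{lem2} with
\[
b=\frac{e_1}s,\qquad\rho_j=\frac{e_1}{e_j},\qquad w_j=\frac{e_1^2\vartheta_j^2}{e_j}.
\]
Then $1+\rho_j/b=\gamma_j/e_j$ and
\begin{equation}\label{P}
P=se_1\sum_j\frac{\vartheta_j^2}{\gamma_j}=bD^2 .
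\end{equation}

\emph{Step 2: the case $P\ge0.6$.}
Substitute $t=-s+e_1(z-1)$ in \eqref{WF}, so that $z\in(0,\infty)$ and $\gamma_j+t=e_jz_j$. From $\xi_j=e_j\vartheta_j$, $\eps=|\vartheta|^2$ and the identities
\[
\frac{e_j^2}{\gamma_j+t}=e_j-(t+s)+\frac{(t+s)^2}{\gamma_j+t},\qquad\frac{e_j^2}{\gamma_j}=e_j-s+\frac{s^2}{\gamma_j},
\]
we obtain
\[
\frac{q_t(\xi)}{g(\xi)}=e^{D^2/2}\prod_i\Big(\frac{1+\rho_i/b}{z_i}\Big)^{1/2}\exp\Big\{-\frac{(z-1)^2}2\sum_i\frac{w_i}{z_i}\Big\}.
\]
Furthermore, $\partial_jq_t(\xi)=-q_t(\xi)\vartheta_j/z_j$. Integration over $t$ gives
\[
\frac{\varphi(D)\,\partial_jF(\xi)}{g(\xi)}=-e_1\vartheta_jI_j\prod_i(1+\rho_i/b)^{1/2}.
\]
Since $e_1^2\vartheta_j^2/\gamma_j=w_j/(1+\rho_j/b)$, the quantity $K^2$ in Lemma \ref{lem1} equals the left-hand side of \eqref{key}. By \eqref{P} and $D^2\ge u_{0.9}^2>1.64$ we have $b\le0.61P$. Lemma \ref{lem2} thus gives $K\ge1$, and Lemma \ref{lem1} gives $p_\eps(y)\le\Phi(-D)$.

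\emph{Step 3: the case $P<0.6$.}
Keep $y$ fixed and increase the threshold. Then $D$ increases, and $P\ge s\xi_1^2/(\gamma e_1)\to\infty$ as $s\uparrow\gamma$. Let $\eps'>\eps$ be the first threshold at which $P=0.6$. By \eqref{dist} and \eqref{P},
\begin{equation}\label{deriv}
\frac{\partial}{\partial\eps}\log\big(e^{\gamma\eps/2}\Phi(-D)\big)=\frac s{2D^2}\big(P-\kappa(D)\big),\qquad\kappa(D)=D\Big(\frac{\varphi(D)}{\Phi(-D)}-D\Big).
\end{equation}
The number $\kappa(D)$ is the mean of the density on $(0,\infty)$ proportional to $\exp\{-x-x^2/(2D^2)\}$. These densities have a monotone likelihood ratio, so $\kappa$ is increasing and $\kappa(D)\ge\kappa(u_{0.9})=0.606\ldots>0.6$. The derivative \eqref{deriv} is therefore negative on $[\eps,\eps']$. Using \eqref{mono}, and Step 2 at $\eps'$, we conclude that
\[
e^{\gamma\eps/2}p_\eps(y)\le e^{\gamma\eps'/2}p_{\eps'}(y)\le e^{\gamma\eps'/2}\Phi(-D_{\eps'}(y))\le e^{\gamma\eps/2}\Phi(-D_\eps(y)).
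\]
This completes the proof of \eqref{dom}.

For $\alpha\le0.1$, the inclusion of the rejection regions follows from \eqref{dom}. On the boundary $d_2=\eps$ one region has probability $\alpha$ and the other a smaller probability. Their difference thus has positive Lebesgue measure, and hence positive probability under every $\theta$. Finally, \eqref{iut} holds for every $\eps$ exceeding the maximum in the statement, which gives the bound for $\hat\eps_\alpha$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm4}:}
The choice $\tau=\infty$ gives $p_\eps(\hat\theta)\le\bar p_\eps$. From the density of $\Gamma\hat\theta$ we find $\E_\theta E_t=e^{-t\delta/2}$, so the numerator of $\bar p_\eps$ has expectation $2/\delta$.

Put $\lambda_j=1/\gamma_j$ and $s_0=1/(3\omega)$. Since $\lambda_j\le\omega/\sqrt2$, we have $s_0\lambda_j<1/4$. For $0<s\le s_0$ a Gaussian integral gives
\[
\E_\theta E_{-s}^{-1}=e^{-s\eps/2}\prod_j\frac{1-s\lambda_j}{\sqrt{1-2s\lambda_j}}\exp\Big\{\frac{s\theta_j^2}{2(1-2s\lambda_j)}\Big\}\le e^{-s\delta/2+s^2\omega^2/2}.
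\]
Here we used $(1-x)^2/(1-2x)\le e^{2x^2}$ and $1/(1-2x)\le1+4x$ for $0\le x\le1/4$. By Jensen's inequality, the reciprocal of the denominator of $\bar p_\eps$ is at most $s_0^{-2}\int_0^{s_0}E_{-s}^{-1}ds$, whose expectation is at most $18e^{1/18}\omega^2/\delta$. The Cauchy--Schwarz inequality yields $\E_\theta\,\bar p_\eps^{1/2}\le6e^{1/36}\omega/\delta\le7\omega/\delta$, and the assertion follows from Markov's inequality. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm5}:}
The variance estimators are independent of $\hat\theta$, and we condition on them. If $\hat\theta$ had the distribution $\mathcal N(\theta,\hat\Sigma)$, with $\hat\Sigma$ the estimated covariance matrix, then Theorem \ref{thm1} would apply. It remains to bound the expected total variation distance between $\mathcal N(\theta,\hat\Sigma)$ and $\mathcal N(\theta,\Sigma)$.

The statistic $\hat\theta$ is a linear function of the least squares estimators of $\beta_1$ and $\beta_2$. The Kullback--Leibler divergence of the first law from the second is therefore at most $\sum_\ell\frac{r_\ell}2(V_\ell-1-\log V_\ell)$, where $V_\ell=\hat\sigma_\ell^2/\sigma_\ell^2$. We have $\E V_\ell=1$ and $-\E\log V_\ell\le2/(n_\ell-r_\ell)$, because the digamma function at $x>0$ exceeds $\log x-1/x$. Pinsker's and Jensen's inequalities now give the bound $c_n$. The last assertion is \eqref{dom} for the matrix $\hat\Sigma$. \hfill$\Box$

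\paragraph{Proof of Remark \ref{rem1}:}
(a) In this case the open set $\Omega$ is invariant under orthogonal maps, contains the origin by \eqref{zero}, and $LF=0$ away from the origin. Suppose that a component of $\Omega$ does not contain the origin. On this component $N-\Psi$ is positive and $L(N-\Psi)=-g<0$. It vanishes on the boundary and tends to zero at infinity, which contradicts the maximum principle. So $\Omega$ is a ball, and Theorem \ref{thm1} determines its radius.

(b) Let $\phi(\Gamma\hat\theta)$ be such a test. Then $\int e^{\theta^T\xi}\phi(\xi)g(\xi)\,d\xi=\alpha e^{\theta^T\Gamma\theta/2}$ for $\theta=\sqrt\eps(\sin t,0,\dots,0,\cos t)^T$ and all real $t$. By analytic continuation this also holds for $t=ix$ with $x\in\R$. The left-hand side is then bounded in modulus by $e^{C\cosh x}$ for a constant $C$. The right-hand side is at least $\alpha\exp\{\eps(\gamma_k-\gamma_1)\cosh^2(x)/2\}$. Since $\gamma_k>\gamma_1$, this is impossible for large $x$.

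(c) The power function minus $\alpha$ is real analytic in $(\beta_1,\beta_2)$. Suppose that it is not identically zero, and let $U$ be the first non-zero homogeneous term of its Taylor series at a point with $m_1-m_2\equiv\eps$. Unbiasedness implies $U\ge0$ in all directions that decrease $m_1-m_2$ everywhere, and $U\le0$ in all directions that increase it somewhere. If $U$ has even degree, it vanishes on the first set of directions. If $U$ has odd degree, it vanishes on the directions that increase $m_1-m_2$ at one point and decrease it at another. Both sets are open and non-empty. Hence $U\equiv0$, a contradiction. \hfill$\Box$

\end{document}
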